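# A one-row convergence proof for modulus-based synchronous multisplitting methods for horizontal linear complementarity problems with $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Summary**

Mezzadri proved that modulus-based synchronous multisplitting methods for horizontal linear complementarity problems converge globally when the system matrices are $H_+$-matrices, the splittings are $H$-compatible, and entrywise size and sign conditions link the system matrices to the parameter matrix. We give a short, self-contained proof of this theorem. It applies the triangle inequality to one row of the error equation, and it needs no bound on an inverse matrix, no iteration matrix and no Perron-Frobenius theory. The same estimate, with one Neumann series, proves Mezzadri's theorem on accelerated overrelaxation in its entire parameter range. In both cases it also gives an explicit contraction factor.

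**KEYWORDS**

horizontal linear complementarity problems, matrix multisplitting, modulus-based methods, weighted maximum norm

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $\boldsymbol q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP($A,B,\boldsymbol q$) asks for vectors $\boldsymbol z,\boldsymbol w\in\mathbb R^n$ with

$$A\boldsymbol z-B\boldsymbol w=\boldsymbol q,\qquad \boldsymbol z\ge\boldsymbol 0,\quad \boldsymbol w\ge\boldsymbol 0,\qquad \boldsymbol z^T\boldsymbol w=0. \tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP), which is treated at length in Reference 1.

Modulus-based matrix splitting methods for LCPs are due to Bai.$^{2}$ Bai and Zhang$^{3}$ combined them with the multisplittings of O'Leary and White$^{4}$ to obtain parallel algorithms. For HLCPs, the single-splitting methods were introduced by Mezzadri and Galligani$^{5}$ and analyzed further by Zheng and Vong.$^{6}$ Mezzadri$^{7}$ then formulated the modulus-based multisplitting (MM) method for HLCPs, of which a two-step variant is also available.$^{8}$

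The main result of Reference 7, its theorem 2, is the global convergence of the MM method for $H_+$-matrices and $H$-compatible splittings, under the entrywise conditions (11) below. Its theorem 3 treats accelerated overrelaxation (AOR). Both proofs majorize the error by a nonnegative iteration matrix, using the bound $|P^{-1}|\le\langle P\rangle^{-1}$ for $H$-matrices. The spectral radius of the majorant is then estimated through the Perron vector of a perturbed Jacobi matrix.

Shorter arguments are known for related methods. Multisplitting methods for LCPs received new convergence proofs in Reference 9, and Reference 10 derives error bounds from them. The Perron vector can be replaced by any $\boldsymbol u>\boldsymbol 0$ with $\langle A\rangle\boldsymbol u>\boldsymbol 0$ (see, eg, Reference 11). Alternatively, one can scale to strict diagonal dominance and invoke Hu's bound$^{12}$ on $\|M^{-1}N\|_\infty$, as in Reference 13. These two shortcuts simplify the estimate of the spectral radius, but they keep the majorant and the $H$-matrix theory needed to construct it.

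Our aim is to remove that construction as well. We never solve the error equation, and only inspect the row in which the weighted error is largest. This device is classical: it underlies the bounds of Varah$^{14}$ and Hu.$^{12}$ Moreover, the matrix inequalities to which we apply it already occur in Reference 7. Our contribution is to show that these two ingredients give a complete proof.

In Section 2, we fix the notation and recall the methods. Section 3 contains the proofs and compares them with the earlier ones. In Section 4, we evaluate the contraction factor on a test problem, and Section 5 concludes the article.

## 2 | THE MM ITERATION

### 2.1 | Notation and preliminaries

Inequalities and absolute values are understood entrywise, and $\boldsymbol e=(1,\dots,1)^T$. For a square matrix $C$, we write $D_C$ for its diagonal part. The comparison matrix $\langle C\rangle$ has diagonal entries $|c_{ii}|$ and off-diagonal entries $-|c_{ij}|$. We call $C$ an $H$-matrix if $\langle C\rangle$ has a nonnegative inverse, and an $H_+$-matrix if, in addition, its diagonal entries are positive. A splitting $C=M-N$ is $H$-compatible if $\langle C\rangle=\langle M\rangle-|N|$.

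For $\boldsymbol u>\boldsymbol 0$, we set $\|\boldsymbol y\|_{\boldsymbol u}=\max_i|y_i|/u_i$. Thus, $\|\boldsymbol y\|_{\boldsymbol u}\le t$ means exactly that $|\boldsymbol y|\le t\boldsymbol u$.

### 2.2 | The method and its fixed point

Fix $\gamma>0$ and a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_{jj})$. A multisplitting of $(A,B)$ consists of splittings $A=M_{A_k}-N_{A_k}$ and $B=M_{B_k}-N_{B_k}$, $k=1,\dots,\ell$, and of weighting matrices $E_k\ge0$ with $\sum_kE_k=I$. We abbreviate

$$P_k=M_{A_k}+M_{B_k}\Omega,\qquad Q_k=N_{A_k}+N_{B_k}\Omega,\qquad R=B\Omega-A.$$

**Method 1** (MM iteration$^{7}$). Choose $\boldsymbol x^{(0)}\in\mathbb R^n$. For $m=0,1,\dots$, solve

$$P_k\boldsymbol x^{(m,k)}=Q_k\boldsymbol x^{(m)}+R|\boldsymbol x^{(m)}|+\gamma\boldsymbol q,\qquad k=1,\dots,\ell, \tag{2}$$

and put $\boldsymbol x^{(m+1)}=\sum_kE_k\boldsymbol x^{(m,k)}$. The approximation $(\boldsymbol z^{(m)},\boldsymbol w^{(m)})$ is the image of $\boldsymbol x^{(m)}$ under the continuous map

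$$\boldsymbol x\mapsto\Big(\tfrac1\gamma(|\boldsymbol x|+\boldsymbol x),\ \tfrac1\gamma\Omega(|\boldsymbol x|-\boldsymbol x)\Big). \tag{3}$$

If $(\boldsymbol z^*,\boldsymbol w^*)$ solves (1), we set $\boldsymbol x^*=\frac\gamma2(\boldsymbol z^*-\Omega^{-1}\boldsymbol w^*)$. Complementarity gives $|\boldsymbol x^*|=\frac\gamma2(\boldsymbol z^*+\Omega^{-1}\boldsymbol w^*)$, so (3) sends $\boldsymbol x^*$ to $(\boldsymbol z^*,\boldsymbol w^*)$. Since $P_k-Q_k=A+B\Omega$, we recover the fixed-point equation of Reference 5:

$$P_k\boldsymbol x^*-Q_k\boldsymbol x^*-R|\boldsymbol x^*|=A(|\boldsymbol x^*|+\boldsymbol x^*)-B\Omega(|\boldsymbol x^*|-\boldsymbol x^*)=\gamma\boldsymbol q. \tag{4}$$

### 2.3 | The AOR special case

For $C\in\{A,B\}$, write $C=D_C-L_{C_k}-U_{C_k}$, where $L_{C_k}$ is strictly lower triangular and

$$|L_{C_k}|+|U_{C_k}|=|D_C-C|. \tag{5}$$

Condition (5) holds when $L_{C_k}$ is any portion of the strictly lower triangular part of $-C$. This is the setting of Reference 7, where (5) is used tacitly just after equation (17). For parameters $\alpha>0$ and $\beta$, the MMAOR method is Method 1 with

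$$M_{C_k}=\tfrac1\alpha(D_C-\beta L_{C_k}),\qquad N_{C_k}=\tfrac1\alpha\big[(1-\alpha)D_C+(\alpha-\beta)L_{C_k}+\alpha U_{C_k}\big]. \tag{6}$$

The choices $(\alpha,\beta)=(1,0)$, $(1,1)$ and $(\alpha,\alpha)$ give the Jacobi (MMJ), Gauss-Seidel (MMGS) and SOR (MMSOR) methods, respectively.

## 3 | CONVERGENCE ANALYSIS

As in Reference 7, we let $(\boldsymbol z^*,\boldsymbol w^*)$ be a solution of (1). Remark 1 shows that its existence and uniqueness are automatic. We first prove the one-row estimate. Theorems 2 and 3 then contain the statements that carry the same numbers in Reference 7.

**Theorem 1.** *Suppose that a vector $\boldsymbol u>\boldsymbol 0$ satisfies*

$$\big(\langle P_k\rangle-|Q_k|-|R|\big)\boldsymbol u>\boldsymbol 0,\qquad k=1,\dots,\ell. \tag{7}$$

*Then every $P_k$ is nonsingular and, for every $\boldsymbol x^{(0)}\in\mathbb R^n$,*

$$\|\boldsymbol x^{(m+1)}-\boldsymbol x^*\|_{\boldsymbol u}\le\theta\,\|\boldsymbol x^{(m)}-\boldsymbol x^*\|_{\boldsymbol u},\qquad \theta:=\max_{i,k}\frac{\big((|Q_k|+|R|)\boldsymbol u\big)_i}{(\langle P_k\rangle\boldsymbol u)_i}<1. \tag{8}$$

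*In particular, $(\boldsymbol z^{(m)},\boldsymbol w^{(m)})\to(\boldsymbol z^*,\boldsymbol w^*)$.*

*Proof.* By (7), each denominator in (8) exceeds its nonnegative numerator, so $0\le\theta<1$. We claim that, for $t\ge0$,

$$|P_k\boldsymbol y|\le t(|Q_k|+|R|)\boldsymbol u\quad\Longrightarrow\quad|\boldsymbol y|\le\theta t\boldsymbol u. \tag{9}$$

Indeed, let $s=\|\boldsymbol y\|_{\boldsymbol u}$ and choose $i$ with $|y_i|=su_i$. Since $|y_j|\le su_j$ for all $j$, the triangle inequality in row $i$ gives

$$s(\langle P_k\rangle\boldsymbol u)_i\le|(P_k\boldsymbol y)_i|\le t\big((|Q_k|+|R|)\boldsymbol u\big)_i\le\theta t(\langle P_k\rangle\boldsymbol u)_i,$$

whence $s\le\theta t$. The case $t=0$ shows that $P_k$ is nonsingular.

Now let $t=\|\boldsymbol x^{(m)}-\boldsymbol x^*\|_{\boldsymbol u}$. From (2) and (4),

$$P_k(\boldsymbol x^{(m,k)}-\boldsymbol x^*)=Q_k(\boldsymbol x^{(m)}-\boldsymbol x^*)+R(|\boldsymbol x^{(m)}|-|\boldsymbol x^*|). \tag{10}$$

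Both differences on the right are bounded in absolute value by $t\boldsymbol u$. Hence, (9) gives $|\boldsymbol x^{(m,k)}-\boldsymbol x^*|\le\theta t\boldsymbol u$, and so $|\boldsymbol x^{(m+1)}-\boldsymbol x^*|\le\sum_kE_k\,\theta t\boldsymbol u=\theta t\boldsymbol u$. ∎

**Theorem 2.** *Let $A$ be an $H_+$-matrix, let $B$ have positive diagonal entries, and assume that*

$$\Omega\ge D_AD_B^{-1},\qquad |b_{ij}|\omega_{jj}\le|a_{ij}|\ \ (i\ne j),\qquad \operatorname{sign}(a_{ij})=\operatorname{sign}(b_{ij})\ \text{ if } b_{ij}\ne0. \tag{11}$$

*If all the splittings $A=M_{A_k}-N_{A_k}$ and $B=M_{B_k}-N_{B_k}$ are $H$-compatible, then Method 1 is well defined and converges to $(\boldsymbol z^*,\boldsymbol w^*)$ from every $\boldsymbol x^{(0)}\in\mathbb R^n$.*

*Proof.* By (11), the diagonal entries of $|R|$ are $b_{ii}\omega_{ii}-a_{ii}$, and the others are $|a_{ij}|-|b_{ij}|\omega_{jj}$. That is, $|R|=\langle B\rangle\Omega-\langle A\rangle$.

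The matrices $M_{A_k}$ and $M_{B_k}$ have positive diagonal entries. Indeed, on the diagonal, $H$-compatibility reads $\mu-\nu=|\mu|-|\nu|>0$, which forces $\mu>0$. The triangle inequality therefore gives

$$\langle P_k\rangle-|Q_k|-|R|\ \ge\ \big(\langle M_{A_k}\rangle-|N_{A_k}|\big)+\big(\langle M_{B_k}\rangle-|N_{B_k}|\big)\Omega-\big(\langle B\rangle\Omega-\langle A\rangle\big). \tag{12}$$

By $H$-compatibility, the right-hand side equals $2\langle A\rangle$.

Take $\boldsymbol u=\langle A\rangle^{-1}\boldsymbol e\ge\boldsymbol 0$. Then $a_{ii}u_i\ge(\langle A\rangle\boldsymbol u)_i=1$, so $\boldsymbol u>\boldsymbol 0$. The left-hand side of (7) is at least $2\boldsymbol e$, and Theorem 1 applies. ∎

**Theorem 3.** *Let $A$, $B$ and $\Omega$ be as in Theorem 2, and let $\rho$ be the spectral radius of $V=D_A^{-1}|D_A-A|$. The MMAOR method (5)-(6) with $0\le\beta\le\alpha$ is well defined and converges to $(\boldsymbol z^*,\boldsymbol w^*)$ from every $\boldsymbol x^{(0)}\in\mathbb R^n$ in each of the following cases:*

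*(i) $0<\alpha\le1$, which includes the MMJ and MMGS methods;*

*(ii) $\displaystyle 1<\alpha<\min_i\frac{a_{ii}+b_{ii}\omega_{ii}}{\rho\,a_{ii}+b_{ii}\omega_{ii}}$.*

*Proof.* Put $\tau=\max\{0,1-1/\alpha\}$. For $C\in\{A,B\}$, Equations (5) and (6) and the condition $0\le\beta\le\alpha$ give

$$\langle M_{C_k}\rangle-|N_{C_k}|\ \ge\ \frac{1-|1-\alpha|}{\alpha}D_C-|L_{C_k}|-|U_{C_k}|\ =\ \langle C\rangle-2\tau D_C.$$

Inequality (12) still holds, as it only requires (11) and positive diagonal entries in $M_{A_k}$ and $M_{B_k}$. Therefore,

$$\langle P_k\rangle-|Q_k|-|R|\ \ge\ 2\big[\langle A\rangle-\tau(D_A+D_B\Omega)\big]. \tag{13}$$

In case (i), we have $\tau=0$, and $\boldsymbol u=\langle A\rangle^{-1}\boldsymbol e$ satisfies (7) as before.

In case (ii), the upper bound on $\alpha$ says that $\tau(a_{ii}+b_{ii}\omega_{ii})<(1-\rho)a_{ii}$ for all $i$. Hence, some $r>\rho$ satisfies $\tau(D_A+D_B\Omega)\le(1-r)D_A$. The series $\boldsymbol u=\sum_{j\ge0}(V/r)^j\boldsymbol e$ converges because $r>\rho$. Its sum satisfies $\boldsymbol u\ge\boldsymbol e$ and $V\boldsymbol u=r(\boldsymbol u-\boldsymbol e)<r\boldsymbol u$. Thus,

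$$\langle A\rangle\boldsymbol u=D_A(\boldsymbol u-V\boldsymbol u)>(1-r)D_A\boldsymbol u\ge\tau(D_A+D_B\Omega)\boldsymbol u,$$

and (13) gives (7). In both cases, Theorem 1 applies. ∎

*Remark* 1. The proof of (9) does not involve $\boldsymbol x^*$. Under (7), it shows that $\boldsymbol x\mapsto P_1^{-1}(Q_1\boldsymbol x+R|\boldsymbol x|+\gamma\boldsymbol q)$ is a contraction in $\|\cdot\|_{\boldsymbol u}$. By Banach's theorem, this map has a fixed point. That point satisfies (4), so its image under (3) solves (1). The solution is unique because, by Theorem 1, one and the same sequence converges to every solution.

*Remark* 2. Reference 7 also assumes that $B$ and all the $P_k$ are $H_+$-matrices, and we have used neither assumption. Cases (i) and (ii) of Theorem 3 together cover the whole range (16) of Reference 7. The Neumann series in case (ii) is a standard way to produce a weight; see, for instance, lemma 5.2 of Reference 15, which concerns projected SOR.

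*Remark* 3. Inequalities (12) and (13) appear, in equivalent form, in the proofs of Reference 7. The simplification lies in how convergence is deduced from them. Reference 7 does so by means of

- the bound $|P_k^{-1}|\le\langle P_k\rangle^{-1}$, which requires $P_k$ to be an $H$-matrix;
- the majorant $T=\sum_kE_k\langle P_k\rangle^{-1}(|Q_k|+|R|)$ and a criterion for its spectral radius to be less than one;
- the inequality $\rho<1$ for $H$-matrices, a perturbation $V+\epsilon\boldsymbol e\boldsymbol e^T$ and the Perron-Frobenius theorem.

The two shortcuts recalled in Section 1 avoid the third item and keep the first two. The scaling argument of Reference 13 also quotes Hu's bound and two further lemmas on $M$-matrices. Here, all of this is replaced by the one-line proof of (9), which is the argument behind Hu's bound applied directly to (10). In particular, Theorem 2 is proved from the definitions, without quoting any result. This comparison does not extend to References 6 and 8-10, whose full texts we did not have at hand.

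## 4 | A TEST PROBLEM

We evaluate (8) by hand for Example 1 of Reference 7. Let $S=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{h\times h}$, $n=h^2$ and $\Omega=I$. Both $A$ and $B$ have $h$ diagonal blocks equal to $S$. The matrix $A$ also has $-I$ on its first two block superdiagonals, and all other blocks vanish. Then (11) holds, $\langle A\rangle=A$ and $D_A+D_B\Omega=8I$.

Let the $j$th block of $\boldsymbol u$ be $2^{-j}\boldsymbol e$. Since $S\boldsymbol e\ge2\boldsymbol e$, we have $A\boldsymbol u\ge(2-\frac12-\frac14)\boldsymbol u=\frac54\boldsymbol u$. For the MMAOR method, we also have $\langle P_k\rangle\boldsymbol u\le\frac8\alpha\boldsymbol u$. If $0\le\beta\le\alpha$ and $8\tau<\frac54$, then (13) gives (7) and

$$\theta\le1-\frac\alpha4\Big(\frac54-8\tau\Big).$$

Thus, $\theta\le11/16$ for MMJ and MMGS, and $\theta<0.86$ for MMSOR with $\alpha=1.1$, for every $h$, every $\ell$ and all weighting matrices. The entries of $\boldsymbol u$ differ by a factor of up to $2^{h-1}$, so these numbers bound the asymptotic rate and do not predict iteration counts in the Euclidean norm.

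## 5 | CONCLUSIONS

We have reproved the two convergence theorems of Reference 7 at full strength. For $H_+$-matrices satisfying (11) and $H$-compatible splittings, the matrix $\langle P_k\rangle-|Q_k|-|R|$ is at least $2\langle A\rangle$. One row of the error equation then shows that every local step reduces the error in the same weighted maximum norm, and averaging preserves the reduction. Overrelaxation within the range of Theorem 3 changes only a diagonal term and the choice of the weight.
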